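# Condensation of Wide Two-Layer Networks of Higher Multiplicity throughout Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Small initialization is believed to turn a wide neural network into a much smaller one, but for general data this is understood mainly at the start of training. We prove it for the whole of training when the activation has multiplicity $p\ge2$, that is, a zero of order $p$ at the origin. We study gradient flow on the squared loss for two-layer networks of width $m\to\infty$, with Gaussian weights of standard deviation $m^{-\gamma}$, on almost every fixed data set. The activation may be $\mathrm{ReLU}^p$, with any number of samples. It may also be analytic and globally subanalytic, with at most $\binom{d+p}{p}$ samples in dimension $d$.

For $\frac1{p+1}\le\gamma<\gamma_p:=\frac1{p+1}+\frac1{2(p-1)}$, with high probability the flow converges to zero loss, and a polynomially small fraction of the neurons carries the output at all times. We do not assume that the trajectory is bounded, convergent or nondegenerate. For $\mathrm{ReLU}^p$ and $z^p$, the $m^{\gamma/\gamma_p+o(1)}$ initially largest neurons suffice. For squared ReLU this is $m^{2/5+o(1)}$ at the mean-field scale and $m^{3/5+o(1)}$ at the Xavier scale. For these power activations and every $\gamma>\frac1{p+1}$, the loss vanishes and $m^{o(1)}$ neurons suffice unless some weight grows to a fixed power of $m$.

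## 1 Introduction

One proposed reason why over-parameterized neural networks (NNs) generalize is that training uses few of their degrees of freedom. Under small initialization, a wide layer is often observed to act like a narrow one. This is called condensation [1, 2]. Zhou et al. [3] found that early condensation depends on the multiplicity $p$ of the activation. They analyzed the leading Taylor term for $p=1$ and for one-dimensional input, and left the rest of training open.

The initial stage does not determine the size of the trained network. Once the loss falls, the Taylor expansion fails, neurons interact, weights may diverge, and the flow may stall. This paper asks: **for general data, does a wide network with small initialization fit the data and still have a small effective size at the end?**

For $p\ge2$, a neuron driven by a fixed residual can reach infinity in finite time, and larger neurons get there first. We show that the largest neurons finish the fit before the others contribute. All results concern two-layer NNs of growing width, Gaussian initialization, gradient flow on the squared loss, and almost every fixed data set.

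- For the activations of Assumption 1 and $\frac1{p+1}\le\gamma<\gamma_p$, the loss tends to zero. All but $m^\beta$ neurons, for some $\beta<1$, can be deleted at any time with vanishing effect on the output (Theorem 1).
- For power activations in the same range, every $\beta>\gamma/\gamma_p$ works, an exponent independent of the data. The rescaled loss curve approaches a staircase whose possible levels do not depend on the width (Theorem 2).
- For power activations and all $\gamma>\frac1{p+1}$, every $\beta>0$ works unless some weight grows polynomially in $m$ (Theorem 3).

## 2 Related works

Luo et al. [1] separate the linear, critical and condensed regimes of wide ReLU NNs. Chen et al. [4] obtain a phase diagram of initial condensation for multiplicity one. Early alignment was studied by Maennel et al. [5]. Kumar and Haupt [6] treat homogeneous networks of higher order, whose leading-order dynamics blows up in finite time.

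Kunin et al. [7] propose that dormant neurons activate one at a time as the initialization vanishes, and prove this for diagonal linear networks. Complete ReLU trajectories are known for orthogonal inputs [8, 9]. On other data, early alignment can prevent ReLU NNs from fitting [10]. For tensor decomposition, which corresponds to $z^p$, Wang et al. [11] go beyond lazy training using reparameterization, regularization and restarts.

Mean-field theory [12, 13, 14, 15] gives global optimality results that typically assume convergence of the flow. Chen et al. [16] remove this assumption when the dimension is at least the sample size. We know of no earlier work that proves both interpolation and a vanishing fraction of effective neurons for unmodified gradient flow on generic data of arbitrary size.

Our treatment of divergent weights builds on the finiteness of asymptotic critical values [17], applied to NNs of fixed architecture by Kranz et al. [18]. We combine it with the principle that limits of conormal directions are isotropic [19]. The embedding principle [20] sends critical points of narrow networks to wide ones, and we use a reduction in the opposite direction.

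## 3 Preliminary: Neural networks and condensation

The data are inputs $x_i=(\bar x_i,1)\in\mathbb R^{d+1}$, $i=1,\dots,n$, and labels $y\in\mathbb R^n$. "Almost every data set" refers to Lebesgue measure on $(\bar x_1,\dots,\bar x_n,y)$. The network is $\sum_{j=1}^m a_j\sigma(w_j\cdot x)$, with neurons $\theta_j=(a_j,w_j)\in\mathbb R^D$, where $D=d+2$. Put
$$\phi(\theta)=\big(a\,\sigma(w\cdot x_i)\big)_{i\le n},\qquad \Phi_r(\theta)=r\cdot\phi(\theta).$$
The residual, the loss and the gradient flow are
$$r=y-\sum_j\phi(\theta_j),\qquad L=\tfrac12|r|^2,\qquad \dot\theta_j=\nabla\Phi_r(\theta_j).$$
The $\theta_j(0)$ are independent $N(0,\varepsilon^2I)$, with $\varepsilon=m^{-\gamma}$. The flow exists for all time because $\int\sum_j|\dot\theta_j|^2\,dt\le L(0)$.

**Assumption 1 (multiplicity $p$).** We have $\sigma(z)=\sigma_0(z)g(z)$, where $\sigma_0(z)$ is $\max(z,0)^p$ or $z^p$ and $p\ge2$ is an integer. The function $g$ is real analytic on $\mathbb R$ and globally subanalytic, with $g(0)=1$. If $\sigma_0(z)=z^p$, we require $n\le\binom{d+p}p$.

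We call $\sigma$ a *power activation* if $g\equiv1$. Other examples are $z\arctan z$, $z^2\arctan z$ and $z^2/\sqrt{1+z^2}$. The function $z\tanh z$ is not globally subanalytic and is not covered.

**Scales.** The size of the largest initial neuron and the time it needs to grow are
$$\rho=\varepsilon\sqrt{2\log m},\qquad T=\rho^{1-p}.$$

**Condensation.** Let $J_\beta$ index the $\lceil m^\beta\rceil$ neurons of largest initial norm. Set
$$\Delta_{\beta,K}=\sup_{t\ge0}\ \sup_{|\bar x|\le K}\Big|\sum_{j\notin J_\beta}a_j(t)\,\sigma\big(w_j(t)\cdot x\big)\Big|.$$
The network *condenses onto $m^\beta$ neurons* if $\Delta_{\beta,K}\to0$ in probability for every $K$. This notion measures effective size, on test inputs as well as training inputs. It differs from the clustering of all orientations measured in [3].

## 4 Condensation throughout training

Recall that $\gamma_p=\frac1{p+1}+\frac1{2(p-1)}$. In all statements, Assumption 1 holds, the data set is fixed outside a null set, and $m\to\infty$.

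**Theorem 1.** Let $\frac1{p+1}\le\gamma<\gamma_p$. There are $C,c>0$ and $\beta<1$, depending on $\sigma$, $\gamma$ and the data, such that the network condenses onto $m^\beta$ neurons. With probability tending to one, the parameters converge, and for all $t\ge0$,
$$L(t)\le Ce^{-ct/T},\qquad |\theta_j(t)-\theta_j(0)|\le CT|\theta_j(0)|^p\quad(j\notin J_\beta).$$

**Theorem 2.** Let $\sigma$ be a power activation and $\frac1{p+1}\le\gamma<\gamma_p$. The network condenses onto $m^\beta$ neurons for every $\beta\in(\gamma/\gamma_p,1)$. Moreover, there is a finite set $\mathcal R\subset\mathbb R^n$, depending only on $\sigma$ and the data, such that
$$\frac1T\int_0^\infty\operatorname{dist}\big(r(t),\mathcal R\big)\,dt\to0\quad\text{in probability.}$$

**Theorem 3.** Let $\sigma$ be a power activation and $\gamma>\frac1{p+1}$. Put
$$\chi=\tfrac16\min\{\gamma(p+1)-1,\ \gamma(p-1)/2\}.$$
Fix $\beta\in(0,1)$ and $K,\eta>0$. With probability tending to one, at least one of the following holds:

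1. Some neuron has norm greater than $m^\chi$ at some time.
2. The parameters converge to a point of zero loss, and $\Delta_{\beta,K}\le\eta$.

**Remark 1 (the mean-field scale).** Take a power activation and $\gamma=\frac1{p+1}$. In the variables $\vartheta_j=\theta_j/\varepsilon$, the network is $\frac1m\sum_j\phi(\vartheta_j)$ with standard Gaussian initialization, and mean-field time is $\varepsilon^{p-1}t$. By Theorem 1, the loss tends to zero at every positive mean-field time. Yet Lemmas 3 and 4 below give, with probability tending to one,
$$\sup_t\frac1m\sum_j|\vartheta_j(t)-\vartheta_j(0)|^2\le C(\log m)^{-(p-1)/2}.$$
The limiting distribution of neurons therefore stays Gaussian, with output zero. It does not describe the trained network.

## 5 Analysis of the condensation throughout training

The residual can linger only near finitely many vectors, whatever the width. A nonzero residual that lingers drives neurons towards blow-up. If this reaches a densely populated part of the initialization, those neurons dissipate more loss than exists. Training must therefore finish first.

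Constants $C,c$ do not depend on $m$. We put $B=|y|+1$ and assume $\gamma\ge\frac1{p+1}$ throughout.

### 5.1 Plateaus at all widths

The following quantity measures how nearly stationary a network of any width can be, given its output $f$ and a residual $r$:
$$\delta(f,r)=\inf\Big\{\sum_jc_j|\theta_j|\,|\nabla\Phi_r(\theta_j)|\ :\ \sum_jc_j\phi(\theta_j)=f,\ c_j\ge0\Big\}.$$
The infimum is over finite families. Let $\Lambda$ be the set of limits of pairs $(f_k,r_k)$ with $\delta(f_k,r_k)\to0$. Define
$$\mathcal R=\{r:(y-r,r)\in\Lambda\}.$$
Write $\Phi^0_r$ for $\Phi_r$ with $\sigma$ replaced by $\sigma_0$. The next two lemmas are proved in the Appendix.

**Lemma 1.** For almost every data set the following hold.

(a) $\mathcal R$ is finite, and its elements have distinct norms.

(b) There is $c_0>0$ such that $\delta(f,r)\ge c_0|r|$ for all $r$ whenever $|f-y|\le c_0$.

(c) For $|r|\le B$ and all $f$,
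$$\min_{r^*\in\mathcal R}\big||r|^2-|r^*|^2\big|\le C\big(\delta(f,r)+|f+r-y|\big).$$

(d) For $r\in\mathcal R\setminus\{0\}$, the function $\Phi^0_r$ is positive somewhere. Each of its critical points $(a,w)$ on the unit sphere with positive value satisfies $w\cdot x_i\ne0$ for all $i$ and is nondegenerate.

Fix such a data set. By compactness, for each $\eta>0$ there is $\delta_\eta>0$ such that
$$|r|\le B,\quad \delta(f,r)\le\delta_\eta,\quad |f+r-y|\le\delta_\eta\quad\Longrightarrow\quad\operatorname{dist}(r,\mathcal R)\le\eta.\tag{1}$$

**Lemma 2.** Let $\sigma$ be a power activation. For $|r|\le B$, take any finite family of unit vectors $u_j$ and weights $c_j\ge0$, and put $\mu_j=\Phi_r(u_j)$. With $0\log0=0$,
$$\Big|\sum_jc_j\mu_j\log|\mu_j|\Big|\le C\Big|\sum_jc_j\phi(u_j)\Big|+C\sum_jc_j|\nabla\Phi_r(u_j)|,$$
where $C$ does not depend on the family.

### 5.2 Rescaled dynamics

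Put $\xi_j(s)=\theta_j(Ts)/\rho$. From now on $r(s)$ is the residual at time $Ts$, and a prime denotes $d/ds$. Let $X_\lambda(\xi)=\lambda^{-p}D\phi(\lambda\xi)^{\mathsf T}$ for $\lambda>0$, and let $X_0(\xi)r=\nabla\Phi^0_r(\xi)$. Then
$$\xi_j'=X_\rho(\xi_j)\,r,\qquad \mathcal D:=-L'=\omega\sum_j|\xi_j'|^2,\qquad\omega=\rho^{p+1}.\tag{2}$$
The matrix $X_\lambda(\xi)$ is locally Lipschitz in $(\lambda,\xi)$, and smooth where all $w\cdot x_i\ne0$. Its norm is at most $C|\xi|^p$ when $\lambda|\xi|\le1$. The initial density of $\xi_j$ is $(\log m/\pi)^{D/2}m^{-|\xi|^2}$.

The *$b$-core* consists of the neurons with $|\xi_j(0)|\le b$, and the *$b$-tail* consists of the others. Put $\kappa=m\varepsilon^{p+1}\le1$. A sequence of initializations is *typical* if it satisfies the following for large $m$, together with condition (T4) in Section 5.3.

- **(T1)** $|r(0)|\le B$, $\max_j|\xi_j(0)|\le2$, and $\omega\sum_j|\xi_j(0)|^{2p}=o(\kappa)$.
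- **(T2)** For each rational $b\in(0,1)$, the $b$-tail has at most $m^{1-b^2}(\log m)^D$ members, and the initial output of the $b$-core on the training set is $o(\kappa)$.
- **(T3)** Each fixed nonempty open subset of the unit ball contains some $\xi_j(0)$.

These conditions hold in probability, by Gaussian tail estimates and Markov's inequality. Indeed, the sum in (T1) has mean $O(\kappa(\log m)^{-(p-1)/2})$. The output of a core has mean zero and second moment $O(\kappa^2/m)$.

There are countably many conditions, so every sequence of widths has a subsequence that is almost surely typical. It therefore suffices to prove our conclusions along a further subsequence of any typical sequence.

The initial output of the neurons outside $J_\beta$ is negligible. To see this, condition on all $(|a_j|,w_j)$, with $\max_j|\theta_j(0)|\le1$. The signs of the $a_j$ are independent and uniform. The contraction inequality [21, Theorem 4.12] bounds the expected supremum of this output over $|\bar x|\le K$ by $C(\sum_j|\theta_j(0)|^{2p+2})^{1/2}$, which tends to zero in probability. So only its change remains to be bounded.

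**Lemma 3.** Along a typical sequence, consider an initial time interval, possibly infinite, on which $\int|r|\,ds\le C$ and the $b$-core stays in a fixed bounded set. On that interval, core neurons satisfy $|\xi_j(s)-\xi_j(0)|\le C|\xi_j(0)|^p$. The output of any subset of the core changes by $o(\kappa)$, uniformly on bounded inputs.

*Proof.* Boundedness gives $|\xi_j'|\le C|r||\xi_j|$, so $|\xi_j(s)|\le C|\xi_j(0)|$. Then (2) gives the first claim. The output of neuron $j$ changes by at most $C\omega|\xi_j(0)|^{2p}$. Sum over $j$ and use (T1). ∎

By (T2), the complement of $J_\beta$ lies in the $b$-core when $\beta>1-b^2$. Condensation onto $m^\beta$ neurons thus follows once Lemma 3 applies on $[0,\infty)$.

Let $f_b$ be the output of the $b$-tail on the training set, and let $N_b=\omega\sum_{j\in\text{tail}}|\xi_j|^2$. Cauchy–Schwarz gives
$$\delta(f_b,r)\le\sqrt{N_b\mathcal D},\qquad(\sqrt{N_b})'\le\sqrt{\mathcal D}.\tag{3}$$
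Since $N_b(0)\to0$ and $\int\mathcal D\le B^2/2$, for large $m$ we have
$$N_b(s)\le B^2s\qquad(s\ge1).\tag{4}$$

Given a horizon $A\ge1$, put $A'=BA+2B^2A/c_0$. Choose a rational $b_0=b_0(A)>0$ so small that no neuron of the $b_0$-core can double its norm while $\int_0^s|r|\le A'$. During that period, which includes $[0,A]$, Lemma 3 gives
$$|f_{b_0}+r-y|=o(1).\tag{5}$$

**Lemma 4.** Write $N=N_{b_0}$. If $m$ is large and $|r(A)|\le c_0/2$, then for $s\ge A$,
$$N(s)\le eN(A),\qquad|r(s)|\le|r(A)|\exp\Big(-\frac{c_0^2(s-A)}{eN(A)}\Big).$$
Moreover, $\int_0^\infty|r|<A'$ and the parameters converge.

*Proof.* While $\int_0^s|r|\le A'$, Lemma 1(b), (3) and (5) give $\sqrt{N\mathcal D}\ge c_0|r|$. If $r=0$, the flow is stationary. Otherwise $|r|'=-\mathcal D/|r|$, so
$$(\log\sqrt N)'\le\frac{\mathcal D}{\sqrt{N\mathcal D}}\le-\frac{|r|'}{c_0},\qquad|r|'\le-\frac{c_0^2|r|}N.$$
These give both estimates. With (4), they bound $\int_A^s|r|$ by $eB^2A/(2c_0)$, so the value $A'$ is never reached. For fixed $m$, the parameters are then bounded and their velocities are integrable. ∎

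### 5.3 Densely populated regions cannot blow up

For a step function $\bar r$ with values in $\mathcal R$, consider the leading-order equation
$$\xi'=\nabla\Phi^0_{\bar r(s)}(\xi).\tag{6}$$
Write $\hat\xi=\xi/|\xi|$. Homogeneity gives
$$(|\xi|^{1-p})'=-(p^2-1)\,\Phi^0_{\bar r}(\hat\xi).\tag{7}$$

**Lemma 5.** Suppose the solution of (6) from $\xi^0$ blows up at time $\tau_0$. Let $\bar r=r^*$ on $(s_*,\tau_0)$. Arbitrarily close to $\xi^0$ there starts a solution $\bar\xi$ that blows up at some $\tau_1\in(s_*,\tau_0)$, and whose direction tends to a nondegenerate local maximum $u$ of $\Phi^0_{r^*}$ on the sphere, with value $\mu>0$.

*Proof.* Under the constant residual $r^*$, the direction follows spherical gradient ascent after a change of time. By (7), blow-up occurs exactly when $\Phi^0_{r^*}$ becomes positive. The direction then converges, since critical points with positive value are isolated by Lemma 1(d). By the stable manifold theorem, the directions converging to such a point that is not a local maximum form a null set.

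On $\{\Phi^0_{r^*}>0\}$, the remaining lifetime is at most $|\xi|^{1-p}/((p^2-1)\Phi^0_{r^*}(\hat\xi))$. Applying this bound shortly before blow-up shows that the lifetime is upper semicontinuous. It is also homogeneous of degree $1-p$.

Take $s\in(s_*,\tau_0)$ with $\Phi^0_{r^*}(\xi(s))>0$. Enlarge $\xi(s)$ slightly, which shortens its lifetime. Then perturb its direction off the null set and flow back to time zero. ∎

For the rest of this subsection, assume $\gamma<\gamma_p$ and put $b_*=\sqrt{1-\gamma/\gamma_p}$.

The residual depends on every neuron, so we need a sampling estimate that is uniform over residual paths. For each rational $b\in(0,b_*)$, fix $\zeta,\nu>0$ with
$$2\zeta(1+\nu)<1-b^2,\qquad\zeta<\gamma(p-1),\qquad1-b^2+\zeta\Big(\frac{p+1}{p-1}-\nu\Big)>\gamma(p+1).\tag{8}$$
To do so, take $\zeta$ just below $\min\{(1-b^2)/2,\gamma(p-1)\}$, and then take $\nu$ small. Set $\ell=m^{-\zeta}$ and $h=\ell^{1+\nu}$.

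For an integer $A$, consider measurable paths $\tilde r:[0,A]\to\mathbb R^n$ with $|\tilde r|\le B$. Their primitives are Lipschitz. The standard covering bound for Lipschitz functions partitions these paths into at most $e^{C/h}$ classes, within each of which the primitives differ uniformly by at most $h$.

For a class $\mathcal C$ and a multiple $t\le A-\ell$ of $\ell$, define $G(\mathcal C,t)$ as the set of initial points such that, for every $\tilde r\in\mathcal C$, the solution of $\xi'=X_\rho(\xi)\tilde r$ satisfies
$$\sup_{[0,t+\ell]}|\xi|\le1/\rho,\qquad|\xi(t+\ell)-\xi(t)|\ge\ell^{-1/(p-1)}/\log m.$$
These sets are closed and deterministic. The last typicality condition is:

- **(T4)** Every $G(\mathcal C,t)$ of Gaussian probability at least $hm^{-b^2}$ contains at least $\frac12hm^{1-b^2}$ initial points.

We impose it for each $b$ and $A$, and also with $(\rho,T)$ replaced by $(k^{-1/(p-1)}\rho,kT)$ for each integer $k\ge1$. By Chernoff's bound, each instance fails with probability at most $(A/\ell)\exp(C/h-hm^{1-b^2}/8)$. This tends to zero by the first inequality in (8).

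**Proposition 6.** Let $\bar r$ be a step function on $[0,\tau_0]$ with values in $\mathcal R$. Suppose a solution of (6) with $|\xi(0)|<b_*$ blows up by time $\tau_0$. Then there is $\eta>0$ such that, for every typical sequence and every integer $k\ge1$,
$$\int_0^{\tau_0}|r(ks)-\bar r(s)|\,ds>\eta\qquad\text{for all large }m.$$

*Proof.* Rescale with $(k^{-1/(p-1)}\rho,kT)$ and keep the same notation. Then $\omega=m^{-\gamma(p+1)+o(1)}$, and the initial density on $\{|\xi|\le b\}$ is at least $c_k(\log m)^{D/2}m^{-b^2}$. Thus $k$ will affect only how large $m$ must be.

Suppose $\|r-\bar r\|_{L^1}\le\eta$. Take $\bar\xi,\tau_1,r^*,u,\mu$ from Lemma 5 and a rational $b$ with $|\bar\xi(0)|<b<b_*$. We will choose a radius $\varrho$, a time $s_0$, a small $\iota$, and finally $\eta$, in that order.

**Step 1: variables adapted to blow-up.** For $s_0\le s<\tau$, put
$$Z=(\tau-s)^{1/(p-1)}\xi,\qquad\varsigma=\log\frac{\tau-s_0}{\tau-s},\qquad\lambda=\rho(\tau-s)^{-1/(p-1)}.$$
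Equation (2) becomes $dZ/d\varsigma=F(Z)+E(\varsigma,Z)$, where
$$F(Z)=X_0(Z)r^*-\frac Z{p-1},\qquad E=X_\lambda(Z)r-X_0(Z)r^*.$$
The point $Z^*=((p^2-1)\mu)^{-1/(p-1)}u$ is a zero of $F$. The symmetric matrix $\mathsf B=DF(Z^*)$ satisfies $\mathsf Bu=u$ by homogeneity. It is negative definite on $u^\perp$, since $u$ is a nondegenerate maximum.

Choose $\varrho$ so that the ball $|Z-Z^*|\le3\varrho$ avoids the hyperplanes $w\cdot x_i=0$ and satisfies $\|DF-\mathsf B\|\le\nu'$. Here $\nu'\le\nu/8$ is a small constant depending on $\mathsf B$. Require also
$$(3/2)^{1/(p-1)}(|Z^*|-3\varrho)>|Z^*|+3\varrho.\tag{9}$$
With $\tau=\tau_1$, the path $\bar\xi$ becomes a solution $\bar Z$ of $dZ/d\varsigma=F(Z)$. By (7), it tends to $Z^*$. Take $s_0$ so close to $\tau_1$ that $\bar r=r^*$ on $[s_0,\tau_1]$ and $|\bar Z-Z^*|\le\varrho$ for all $\varsigma\ge0$.

**Step 2: a time that is regular on all scales.** Take $\iota$ small enough that $\bar r=r^*$ up to $\tau_1+\iota$. The weak-type Hardy–Littlewood inequality gives $\tau\in[\tau_1,\tau_1+\iota]$ such that, for all $0<l\le\tau-s_0$,
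$$\int_{\tau-l}^\tau|r-r^*|\le\frac{C\eta}\iota\,l,\qquad\int_{\tau-l}^\tau\mathcal D\le\frac C\iota\,l.\tag{10}$$
Use this $\tau$, and work up to $s=\tau-\ell$, that is, up to $\varsigma_1=\log((\tau-s_0)/\ell)$. On this range $\lambda=o(1)$ by (8).

On the ball of Step 1, both $|E|$ and its Lipschitz constant in $Z$ are at most $e(\varsigma):=C(|r-r^*|+\lambda)$. For large $m$, (10) bounds the integral of $e$ over each subinterval of $[0,\varsigma_1]$ of length at most one by $\eta':=C\eta/\iota$.

**Step 3: a hypersurface of growing solutions.** The difference $v=Z-\bar Z$ solves $dv/d\varsigma=\mathsf Bv+Q(\varsigma,v)$. Here $|Q(\varsigma,0)|\le e$, and $Q$ has Lipschitz constant at most $\nu'+e$ on $|v|\le\varrho$. For $v_\perp\perp u$ with $|v_\perp|\le\iota$, consider
$$v(\varsigma)=\exp(\mathsf B\varsigma)v_\perp+\int_0^\varsigma\exp(\mathsf B(\varsigma-l))(I-uu^{\mathsf T})Q\,dl-\int_\varsigma^{\varsigma_1}\exp(\varsigma-l)\,uu^{\mathsf T}Q\,dl,$$
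with $Q=Q(l,v(l))$. Both kernels decay exponentially. For small $\nu',\iota,\eta'$, the right side is therefore a contraction of $\{\sup|v|\le\varrho\}$. Its fixed point solves the differential equation and satisfies $\sup|v|\le C(\iota+\eta')$.

Let $\Sigma$ be the set of the resulting positions $\xi(s_0)$. It lies within $C(\iota+\eta')$ of $\bar\xi(s_0)$, and its projection to $u^\perp$ contains a ball of radius $c\iota$. By Fubini's theorem, its $h$-neighborhood has volume at least $ch$.

For small $\iota$ and $\eta$, Gronwall's inequality shows that the backward flow of (2) carries this neighborhood into $\{|\xi|<b\}$ at time zero, with bounded bi-Lipschitz constants. The image $G_0$ therefore has Gaussian probability at least $hm^{-b^2}$ for large $m$.

**Step 4: stability within a class.** Let $\mathcal C$ be the class of $r$, and let $\tilde r\in\mathcal C$. Let $\tilde\xi$ start in $G_0$ and be driven by $\tilde r$. Compare it with a solution $\xi$, driven by $r$ and passing through $\Sigma$, that starts within $Ch$ of it.

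On $[0,s_0]$, put $W=\int_0^s(\tilde r-r)$, so that $|W|\le h$. Differentiating $\tilde\xi-\xi-X_\rho(\tilde\xi)W$ cancels the term containing $\tilde r-r$. Gronwall's inequality then gives $|\tilde\xi-\xi|\le Ch$.

After $s_0$, use instead
$$W=\int_{s_0}^s\frac{\tilde r(l)-r(l)}{\tau-l}\,dl,\qquad V=\tilde Z-Z-X_\lambda(\tilde Z)W.$$
Integration by parts gives $|W|\le Ch\exp(\varsigma)$. While $|\tilde Z-Z^*|\le3\varrho$, the $\varsigma$-derivative of $X_\lambda(\tilde Z)$ is bounded. Since $\mathsf B\preceq I$,
$$\frac{d|V|}{d\varsigma}\le\big(1+\nu/8+e(\varsigma)\big)|V|+C|W|.$$
Taking $\eta'\le\nu/8$, we obtain
$$|\tilde Z-Z|\le Ch\exp\big((1+\nu/4)\varsigma_1\big)\le C\ell^{3\nu/4}.$$
Thus $\tilde Z$ stays in the ball until $\varsigma_1$.

**Step 5: too much dissipation.** Let $t$ be the multiple of $\ell$ with $2\ell\le\tau-t<3\ell$. By (9), $|\tilde\xi(t+\ell)-\tilde\xi(t)|\ge c\,\ell^{-1/(p-1)}$. By (8), $|\tilde\xi|\le1/\rho$ up to time $t+\ell$. Hence $G_0\subset G(\mathcal C,t)$. Now (10), (T4) and Cauchy–Schwarz give
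$$C\ell\ \ge\int_t^{t+\ell}\mathcal D\ \ge\ \omega\cdot\frac{hm^{1-b^2}}2\cdot\frac{\ell^{-2/(p-1)}}{\ell\log^2m}.$$
This contradicts the last inequality in (8) for large $m$. ∎

### 5.4 Proof of Theorem 1

By Lemma 1(d) and (7), there is $\tau_0\ge1$ such that Proposition 6 applies to each constant path $r^*\in\mathcal R\setminus\{0\}$. Let $\eta\le c_0/2$ work for all of them.

Take a small $\eta'>0$, an integer $P\ge1/\eta'$, and then a large integer $I$. Put $A=P^I\tau_0$ and $b_0=b_0(A)$. On one of the intervals $[P^{i-1}\tau_0,P^i\tau_0]$, $1\le i\le I$, the loss falls by at most $B^2/I$. Call its right endpoint $s_1$.

By (3) and (4), the times in this interval with $\delta(f_{b_0},r)>\delta_{\eta'}$ have measure at most $B^4s_1/(I\delta_{\eta'}^2)$. For large $I$ this is at most $\eta's_1$. At the other times in the interval, (1) and (5) put $r$ within $\eta'$ of $\mathcal R$. The elements of $\mathcal R$ have distinct norms and the loss is almost constant, so the nearby element is always the same $r^*$. With $k=P^i$,
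$$\int_0^{\tau_0}|r(ks)-r^*|\,ds\le C\eta'\tau_0\le\eta,$$
provided $\eta'$ was chosen small enough.

There are finitely many pairs $(k,r^*)$, so Proposition 6 forces $r^*=0$ for large $m$. Since $|r|$ is nonincreasing, $|r(A)|\le c_0/2$. Lemma 4 and (4) give convergence and the loss bound. Lemma 3 then applies to the $b_0$-core for all time. It gives the remaining claims for any $\beta\in(1-b_0^2,1)$. ∎

### 5.5 Power activations

Now let $\sigma$ be a power activation, so that $X_\rho=X_0$. The next two lemmas hold for every $\gamma\ge\frac1{p+1}$.

**Lemma 7.** Fix $A\ge1$ and let $N=N_{b_0(A)}$. Along a typical sequence, $\sup_{[0,A]}N\to0$. Along a subsequence, $r$ converges in $L^1(0,A)$ to a step function $\bar r$ with values in $\mathcal R$ and at most $|\mathcal R|$ steps.

*Proof.* All sums run over the $b_0$-tail $O$. Define
$$H=\omega\sum|\xi_j|^2\log|\xi_j|,\qquad c_j=\omega|\xi_j|^{p+1},\qquad\mu_j=\Phi_r(\hat\xi_j),\qquad z_j=|\xi_j|^{p-1}\mu_j.$$
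Then $H'=(p+1)\sum c_j\mu_j(2\log|\xi_j|+1)$, and $\sum c_j\mu_j=r\cdot f_{b_0}$ is bounded by (5). Moreover,
$$(p-1)\sum c_j\mu_j\log|\xi_j|=\omega\sum|\xi_j|^2z_j\log|z_j|-\sum c_j\mu_j\log|\mu_j|.$$
We have $|z\log|z||\le1+z^2$ and $|\xi_j||z_j|\le|\xi_j'|$. So the first term on the right is at most $N+\mathcal D$. By Lemma 2, the second is at most $C(1+\sqrt{N\mathcal D})$.

Since $N$ is bounded on $[0,A]$, it follows that $H'\le C(1+\mathcal D)$, and hence $H\le C$. For large $m$, (T2) gives $\omega|O|\le m^{-b_0^2/2}$. Splitting the sum for $N$ at $|\xi_j|=S:=m^{b_0^2/8}$ gives
$$N\le\omega|O|S^2+\frac{H+\omega|O|}{\log S}\to0.$$

By (3), $\delta(f_{b_0},r)\to0$ in $L^2(0,A)$. By (1) and (5), $\operatorname{dist}(r,\mathcal R)\to0$ in measure. Helly's theorem gives a subsequence along which the nonincreasing functions $|r|$ converge pointwise. Lemma 1(a) finishes the proof. ∎

**Lemma 8.** For each rational $b\in(0,1)$ there is $A$ with the following property. Suppose that, for the limit $\bar r$ of Lemma 7, no solution of (6) with $|\xi(0)|\le b$ blows up by time $A$. Then, along that subsequence, $r\to\bar r$ in $L^1(0,\infty)$, with $\bar r$ extended by zero. For large $m$, the parameters converge to zero loss and Lemma 3 applies to the $b$-core for all time.

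*Proof.* Suppose $\bar r=r^*\ne0$ on $(s_1,s_2)$, and let $u$ maximize $\Phi_{r^*}$ on the sphere. Take the solution with $\xi(s_1)=c(1+s_1)^{-1/(p-1)}u$. For small $c$, depending only on $b$ and the data, it extends backward to a point with $|\xi(0)|\le b$. Forward, under $r^*$, it blows up within time $C(1+s_1)$. Hence $1+s_2\le C'(1+s_1)$.

There are at most $|\mathcal R|$ steps, so $\bar r=0$ on $(A-1,A)$ if $A=(C')^{|\mathcal R|}+1$. Thus $r(A)\to0$. Lemma 4 gives convergence and $\int_A^\infty|r|\to0$.

The solutions of (6) from the compact ball $|\xi(0)|\le b$ are uniformly bounded. By Gronwall's inequality and the $L^1$ convergence, so is the $b$-core. ∎

**Proof of Theorem 2.** Choose a rational $b$ with $\gamma/\gamma_p<1-b^2<\beta$. Proposition 6 with $k=1$ verifies the hypothesis of Lemma 8. Both claims follow. ∎

**Proof of Theorem 3.** Consider a typical sequence along which all neurons have norm at most $m^\chi$ at all times. By Lemma 8, it suffices to show that, for any $A$ and any limit $\bar r$, no solution from the open unit ball blows up by time $A$.

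Suppose one does. Choose a rational $b<1$ with $1-b^2<\chi$ whose closed ball contains its initial point. Blow-up time is lower semicontinuous, so it attains a minimum $\tau_0$ on this ball. Lemma 5 gives $\bar\xi,s_*,\tau_1,r^*,u,\mu$, with $|\bar\xi(0)|<1$. Fix
$$s_*<s_0<\tau_1<\tau_2<\tau_3<\tau_0,$$
with $s_0$ close to $\tau_1$ as specified below.

On $[0,\tau_3]$ the $b$-core is bounded, so its output is at most $m^{-6\chi}$ by Lemma 3 and (T2). Also $N_b\le m^{3\chi}/T$. Since $T\ge m^{12\chi-o(1)}$, this gives $\sqrt{N_b}\le m^{-4\chi}$.

Each of $(s_*,s_0)$ and $(\tau_2,\tau_3)$ contains a time at which $\mathcal D\le C$ and $r=r^*+o(1)$. Apply (3) and Lemma 1(c) at these two times. This gives
$$\int_{s_0}^{\tau_2}\mathcal D\le Cm^{-4\chi},\tag{11}$$
and $|r|\to|r^*|$ uniformly on $[s_0,\tau_2]$.

For a fixed small $\eta$, call a time in $[s_0,\tau_2]$ exceptional if $|r-r^*|>\eta$. By (1) and (3), $N_b\mathcal D\ge c$ at such times. By (11), they have total measure at most $Cm^{-\chi}/T$.

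Since $u$ is nondegenerate, we can choose $\varrho$ and $\eta$ so that the following hold whenever $|r-r^*|\le\eta$:

- $\Phi_r(\hat\xi)\ge\mu/2$ on the cap $|\hat\xi-u|\le\varrho$.
- Spherical gradient ascent decreases $|\hat\xi-u|$ when $\varrho/2\le|\hat\xi-u|\le\varrho$.

Take $s_0$ so that the direction of $\bar\xi(s_0)$ is within $\varrho/4$ of $u$, and $|\bar\xi(s_0)|^{1-p}<\frac14(p^2-1)\mu(\tau_2-s_0)$. By (T3), some actual neuron satisfies $\xi_j(s_0)=\bar\xi(s_0)+o(1)$.

While $|\theta_j|\le1$, its direction has speed at most $CT$. The exceptional times therefore move the direction by $o(1)$, and it stays in the cap. By (7), $|\xi_j|^{1-p}$ decreases at rate at least $(p^2-1)\mu/2$ outside the exceptional times, and changes by $o(1/T)$ during them.

Hence $|\theta_j|$ reaches $1$ before $\tau_2$. Its passage from $1/2$ to $1$ takes rescaled time $O(1/T)$, which is $O(1)$ in the original time. By Cauchy–Schwarz, the loss falls by a positive constant during this passage. This contradicts (11). ∎

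## 6 Discussion

In the range of Theorem 1, multiplicity at least two forces a wide network to interpolate with a vanishing fraction of its neurons. These neurons can be identified before training, from their norms alone. A typical neuron changes by a relative amount of only $O((\log m)^{-(p-1)/2})$. Under gradient flow in this range, the effective size therefore shrinks without most orientations clustering. This does not conflict with the experiments in [3], which use Adam.

Several questions remain. The constants and the required width depend on the data and are not explicit, so we obtain no generalization bound. We do not cover multiplicity one, deeper networks, or activations such as $z\tanh z$.

We also do not claim that $\gamma_p$ is a true threshold. It arises because very large weights could make the residual jump briefly at almost no cost in loss, and Proposition 6 needs enough neurons to withstand such jumps. Excluding these jumps without the weight bound of Theorem 3 would give condensation onto $m^{o(1)}$ neurons for power activations at every $\gamma>\frac1{p+1}$.

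## A Appendix

### A.1 Results used from subanalytic geometry

Here "definable" means globally subanalytic. Definable sets are closed under first-order constructions, have finite decompositions into analytic cells, and admit definable choice functions [22]. We use two further results.

**Puiseux expansion with a parameter [23].** Let $\psi(s,t)$ be definable on an interval times $(0,1)$. Near all but finitely many $s_0$, and for small $t>0$, either $\psi\equiv0$ or $\psi=t^{k/l}\Psi(s,t^{1/l})$. Here $k$ and $l\ge1$ are integers, and $\Psi$ is analytic with $\Psi(s_0,0)\ne0$. In particular, $|\partial_s\psi|\le C|\psi|$ there. For a function of $t$ alone, $|t\psi'|\le C|\psi|$, and also $|\psi|\le C|t\psi'|$ if $\psi\to0$.

**Resolution of singularities (Hironaka; see [24]).** Take finitely many analytic functions, none identically zero, on a connected real analytic manifold. There is a proper surjective analytic map from a manifold under which all of them become, in suitable local coordinates, monomials times nonvanishing analytic functions.

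### A.2 Proof of Lemma 1

Fix the inputs. By Carathéodory's theorem for cones in $\mathbb R^{n+1}$, the definition of $\delta$ needs only $n+1$ terms. Hence $\Lambda$ is definable. Since $\Phi_r$ is linear in $a$,
$$|\Phi_r(\theta)|\le|\theta|\,|\nabla\Phi_r(\theta)|.\tag{12}$$

We first show that the form $r\cdot df$ vanishes on each cell of $\Lambda$. Let $(f(s),r(s))$ be a definable $C^1$ curve in $\Lambda$. Choose $c_j,\theta_j,\tilde r$ as definable functions of $(s,t)$ such that
$$\tilde f=\sum_jc_j\phi(\theta_j),\qquad\tilde\delta=\sum_jc_j|\theta_j||\nabla\Phi_{\tilde r}(\theta_j)|$$
satisfy $|\tilde f-f(s)|+|\tilde r-r(s)|+\tilde\delta<t$.

For all but finitely many $s$, the Puiseux expansion gives $|\partial_sc_j|\le Cc_j$, $|\partial_s\theta_j|\le C|\theta_j|$, and $\partial_s\tilde f\to f'(s)$ as $t\to0$. By (12),
$$|\tilde r\cdot\partial_s\tilde f|\le C\tilde\delta\to0.$$
Thus $r\cdot f'=0$ for these $s$, and for all $s$ by continuity. Differentiating shows that the cells are isotropic for the symplectic form $\sum_idr_i\wedge df_i$. Therefore $\dim\Lambda\le n$.

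**(a)** By Sard's theorem, almost every $y$ is a regular value of $(f,r)\mapsto f+r$ on every cell. Its fiber in each cell is then discrete and definable, hence finite.

The regular points are covered by countably many smooth local branches $r_k(y)$. On each branch,
$$d\big(\tfrac12|r_k|^2\big)=r_k\cdot(dy-df)=r_k\cdot dy.$$
So $|r_k|^2-|r_l|^2$ has nonzero gradient wherever $r_k\ne r_l$. Distinct branches thus have equal norms only on a null set of labels.

**(b)** The set $\Lambda$ is invariant under positive scaling of $r$. Hence $\{f:(f,r)\in\Lambda\text{ for some }r\ne0\}$ has dimension at most $n-1$. For $y$ outside this set, (b) follows from compactness of the unit sphere and homogeneity of $\delta$ in $r$.

**(c)** We use the curve argument behind the Bochnak–Łojasiewicz inequality. The set $\mathcal R$ contains $y$, so the left side $\Gamma(r)$ of (c) is bounded. If (c) fails, there is a definable curve $t\mapsto(r,c_j,\theta_j)$ with $|r|\le B$ and
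$$\mathcal E:=\tilde\delta+|\tilde f+r-y|<t\,\Gamma(r),$$
where $\tilde\delta$ is computed with $r$. As $t\to0$, the residual tends to some $r^*\in\mathcal R$. Put $\psi=|r|^2-|r^*|^2$. The Puiseux expansion and (12) give
$$\Gamma(r)\le|\psi|\le C|t\psi'|\le C\big|t\,r\cdot(\tilde f+r-y)'\big|+C\big|t\,r\cdot\tilde f'\big|\le C\mathcal E.$$
This is a contradiction for small $t$.

**(d)** Put $P_r(w)=\sum_ir_i\sigma_0(w\cdot x_i)$. For almost all inputs, the functions $\sigma_0(w\cdot x_i)$ are linearly independent. For $\mathrm{ReLU}^p$, their $p$-th derivatives jump on distinct hyperplanes. For $z^p$, independence follows from polynomial interpolation at $n\le\binom{d+p}p$ generic points. Thus $\Phi^0_r=aP_r(w)$ is positive somewhere when $r\ne0$.

On the sphere, write $a=\cos\alpha$ and $w=v\sin\alpha$, with $|v|=1$. Then $\Phi^0_r=\cos\alpha\,\sin^p\!\alpha\;P_r(v)$. The nonzero extrema of the factor in $\alpha$ are nondegenerate. It remains to treat critical points of $P_r$ on the sphere with $P_r\ne0$.

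Replace that sphere by $w^{\mathsf T}Mw=1$, with $M$ positive definite. The points in question correspond radially to critical points of $w^{\mathsf T}Mw$ on $\{|P_r|=1\}$, and this correspondence preserves nondegeneracy. They satisfy $Mw\in\mathbb R\nabla P_r(w)$. For fixed $w$ this condition has codimension $d$ in $M$, because $M\mapsto Mw$ is onto.

Directions with $w\cdot x_i=0$ have dimension $d-1$. So, for almost every $M$, none of them is such a critical point. Off these hyperplanes, parametric transversality gives nondegeneracy for almost every $M$. For each $r$, the exceptional matrices therefore form a null cone.

Finally, apply an invertible affine map to the $\bar x_i$, written $x_i\mapsto Gx_i$. This reparameterizes neurons by $w\mapsto G^{\mathsf T}w$. It changes $\delta$ by bounded factors and so leaves $\mathcal R$ unchanged. The unit sphere becomes the ellipsoid with $M=(G^{\mathsf T}G)^{-1}$.

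By Cholesky factorization, positive multiples of these matrices $G$ act transitively on positive definite matrices. The orbit map is thus a submersion. Consequently, whenever $\mathcal R$ is finite, (d) holds after almost every affine map. The set of data violating (d) is definable, and affine maps preserve null sets. Fubini's theorem shows that this set is null. ∎

### A.3 Proof of Lemma 2

Carathéodory's theorem for cones in $\mathbb R^{n+2}$ preserves all three sums while reducing the family to $k=n+2$ terms. Fix the signs of the preactivations of these $k$ vectors, for which there are finitely many choices. Since $\sigma$ is $C^1$, the map $\phi$ agrees to first order at $u_j$ with a polynomial map $\phi_j$ determined by these signs.

On $\mathbb R^n\times(S^{D-1})^k$, resolve those functions $\mu_j=r\cdot\phi_j(u_j)$ that are not identically zero. The preimage of $\{|r|\le B\}$ is compact. Cover it by finitely many relatively compact charts in which
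$$\mu_j=U_j(t)\prod_it_i^{n_{ji}},$$
with $U_j$ bounded away from zero.

In such a chart, the vector field $V=\sum_it_i\log|t_i|\,\partial_{t_i}$ is bounded, and
$$V\mu_j=\mu_j\log|\mu_j|+O(|\mu_j|).$$
This identity also holds at zeros of $\mu_j$, and when $\mu_j\equiv0$.

At a preimage of the given point, the differential of the resolution sends $V$ to a bounded vector $(v,v_1,\dots,v_k)$. The chain rule gives
$$V\mu_j=v\cdot\phi(u_j)+\nabla\Phi_r(u_j)\cdot v_j.$$
With (12), this yields
$$\mu_j\log|\mu_j|=v\cdot\phi(u_j)+O\big(|\nabla\Phi_r(u_j)|\big).$$
The vector $v$ is the same for every $j$. Multiplying by $c_j$ and summing proves the lemma. ∎
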